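# Stable Weights for Multi-Objective Online Learning: Near-Optimal Chasing of Low-Dimensional Convex Sets in Every Norm

Claude

*Autonomous unpublished manuscript*

Multiple-gradient methods combine $m$ objectives with time-varying weights, and [1] showed that unstable weights can make them fail online. We determine, up to logarithms, how stable these weights can be made. An online rule can compete with the best weight sequence in hindsight within a factor $O(m^2\log^{7/2}m)$, and a factor $\Omega(m^2)$ is necessary. This follows from a geometric theorem: **convex sets of dimension $k$ can be chased with competitive ratio $\tilde O(k^2)$ in every normed space**, whatever the ambient dimension and the horizon. The exponent 2 is optimal.

Section A discusses earlier work. Section B states the results. Section C describes the algorithm and its three main lemmas. Sections D, E and F contain the proofs.

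## A Related Work

Our results connect three fields: multi-objective online learning, convex body chasing, and layered graph traversal.

### A.1 Multi-Objective Online Learning

The work [1] shows that the min-norm weights of Désidéri [10] can incur linear regret. Its dynamic analysis [1, Appendix I.3] involves two weight-dependent quantities, the norms of the composite gradients and the variation of the composite losses. It controls the variation by keeping the weights near a fixed vector. The resulting bounds have the same order as those of linearization, and a finer comparison is left open [1, Appendix E.2].

Our treatment differs in two ways. First, we compete with every sequence of weights, for both quantities at once. Second, we identify the dependence on $m$ that this stronger benchmark requires.

### A.2 Convex Body Chasing

Convex body chasing was introduced by Friedman and Linial [12] and shown to be competitive in every finite dimension by Bubeck, Lee, Li and Sellke [7]. Argue, Gupta, Guruganesh and Tang [3] and Sellke [15] obtained ratios linear in the ambient dimension $d$. Sellke's bound holds in every norm, and Christianson [8] proved a matching $\Omega(d)$ lower bound for every norm.

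The closest result to ours is due to Argue, Gupta and Guruganesh [2], who chase $k$-dimensional sets in **Euclidean** space with ratio $O(k)$. They rotate each request into a fixed subspace. General norms admit no such rotations, and weight selection takes place in the supremum norm on functions. For general norms, Shvartsman [16] constructed Lipschitz selectors for low-dimensional sets, but a Lipschitz selector need not be competitive. We know of no published competitive ratio for general norms that depends on $k$ alone.

### A.3 Layered Graph Traversal and Online Embeddings

Bubeck, Coester and Rabani [5, 6] proved that chasing sets of at most $m$ points in a metric space has randomized ratio $\Theta(m^2)$. This problem is equivalent to layered graph traversal. It is the special case of ours in which the requests are simplices of probability measures under the transportation norm. Our lower bound is a reduction from theirs. Our upper bound shows that arbitrary convex sets and arbitrary norms cost only logarithmic factors more.

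Our proof builds an online linear embedding; online embeddings of finite metrics are studied in [9, 13]. We borrow Sellke's functional Steiner point [15], Pietsch's factorization argument [14], Fenwick's binary intervals [11], and a determinant potential of the kind used for online subspace embeddings [17]. The new ingredients are Lemmas C.1 and C.2.

## B Details of The Main Results

### B.1 Chasing Low-Dimensional Convex Sets

A player starts at a point $z_0$ of a real normed space $X$. At round $t$, it receives a nonempty compact convex set $K_t$ and then chooses $z_t\in K_t$. Write $\operatorname{len}(z)=\sum_{t=1}^T\|z_t-z_{t-1}\|$. Let $\mathrm{OPT}$ be the least length of a path $u$ with $u_0=z_0$ and $u_t\in K_t$. The dimension of a set means that of its affine hull.

**Theorem B.1.** *For every $k\ge1$ there is $\rho_k=O(k^2\log^{7/2}(2k))$ with the following property. In every normed space, some deterministic online algorithm satisfies*
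$$\operatorname{len}(z)\le\rho_k\,\mathrm{OPT}$$
*on every finite sequence of requests of dimension at most $k$.*

### B.2 Online Selection of Composite Weights

Let $\mathcal D\subset\mathbb R^d$ be compact and convex. Let $F_t=(f_t^1,\dots,f_t^m)$ be continuous convex objectives on $\mathcal D$, and let $\mathcal S_m$ be the probability simplex. Weights $\lambda_t\in\mathcal S_m$ give the composite loss $\ell_t=\lambda_t^\top F_t$. All weight sequences below start from a prescribed preference, $\lambda_1=\lambda_0$.

Fix a seminorm on functions that is finite on the objectives. For continuous convex penalties $c_t:\mathcal S_m\to[0,\infty)$, define
$$V(\lambda)=\sum_{t=2}^T\|\ell_t-\ell_{t-1}\|,\qquad C(\lambda)=V(\lambda)+\sum_{t=2}^Tc_t(\lambda_t).$$
In the analysis of [1], the norm is the supremum norm, and $c_t$ is a multiple of the min-norm objective.

**Theorem B.2.** *There is a deterministic rule that chooses $\lambda_t$ after seeing $F_t$ and $c_t$ and guarantees*
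$$C(\lambda)\le\rho_m\min_{\lambda'}C(\lambda').$$

### B.3 The Tightness of The Bounds

**Theorem B.3.** *For every $m\ge2$ there is a polytope $\mathcal D$ on which every online weight rule, even a randomized one, has competitive ratio $\Omega(m^2)$. This holds with linear objectives, no penalties, and the supremum norm.*

*Consequently, the best ratio that holds in all normed spaces for $k$-dimensional requests is $\tilde\Theta(k^2)$.*

***Remark.*** By [2, 8], the corresponding Euclidean ratio is $\Theta(k)$. Our upper bound leaves a polylogarithmic gap. It also uses a minimax argument and full knowledge of each revealed request, and we make no claim about running time.

### B.4 Comparison with Linearization

In this subsection the norm is the supremum norm. The dynamic regret of [1] is $R_{\rm MOD}(T)=\sum_t\Delta_t(x_t)$, where $\Delta_t$ is the Pareto suboptimality gap. Proposition 3.1 of [1] implies, for every $\lambda\in\mathcal S_m$,
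$$\Delta_t(x)\le\lambda^\top F_t(x)-\min_{\mathcal D}\lambda^\top F_t.\tag{1}$$

**Corollary B.4.** *Suppose $\mathcal D$ has Euclidean diameter $D$ and the objectives have gradients of norm at most $G$. Fix $\eta>0$ and an integer $\tau\ge1$. With suitable online weights, projected gradient descent on $\ell_t$ with step size $\eta$ satisfies*
$$R_{\rm MOD}(T)\le\frac{D^2}{2\eta}\Big\lceil\frac T\tau\Big\rceil+\frac{\eta G^2}2+\rho_m\min_{\lambda'}\Big(\frac\eta2\sum_{t=2}^T\|\nabla F_t(x_t)\lambda_t'\|_2^2+2\tau V(\lambda')\Big).$$

The benchmark $V^\star=\min_{\lambda'}V(\lambda')$ can be far below the variation of every linearization. On the unit disk, let $f(x)=\|x\|_2^2/2$, and let $F_t$ alternate between $(f,f-x^{(1)})$ and $(f-x^{(2)},f)$. Every constant weight vector has variation at least $(T-1)/\sqrt2$, whereas $V^\star\le1$.

The lower bound in Theorem B.3 concerns stability, not regret. If decisions need not come from a stable composite loss, the dependence on $m$ disappears.

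**Proposition B.5.** *If $|f_t^i|\le\bar F$, a deterministic learner that observes $F_t$ after playing $x_t$ can guarantee $R_{\rm MOD}(T)\le V^\star+2\bar F$.*

## C Details of The Algorithm

We first design an algorithm for a known, finitely supported distribution over request sequences. Section E removes this knowledge.

The algorithm keeps $\tilde O(k)$ linear functionals that control the norm on the current requests, and it chases the requests in these coordinates. Introducing a functional $\varphi$ costs $|\varphi(u)|$, where $u$ is the position of the optimal path. New functionals should therefore vanish on subspaces close to $u$. We arrange these subspaces in a chain and replace only its upper part at each round.

Set $n=2k+2$. Let $h=2^\nu$, with $\nu\ge1$, be the least power of two such that $h\ge500n\nu$. Then $h=O(n\log n)$. Put
$$N=h(\nu+1),\qquad \beta=6\sqrt h\,(\nu+1),\qquad\delta=h^{-4}.$$
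In Sections C and D, the space $X$ has finite dimension at least $h$, and $K_0=\{z_0\}=\{0\}$. A **flag** is a chain of subspaces $H_0\subset\dots\subset H_h$ with $\dim H_p=p$. Single bars denote Euclidean norms.

### C.1 Coordinates Adapted to a Flag

Fix a shift $s\in\{0,\dots,h-1\}$. For $1\le p\le h$, let $b_p$ be the minimum of $p$ and the largest power of two dividing $p+s$. Among $h$ consecutive integers, exactly $h/2^r$ are divisible by $2^r$ when $r\le\nu$. Since $p+s<2h$, this gives
$$\sum_pb_p\le N,\qquad\sum_p\sqrt{b_p}\le4h,\qquad\frac1h\sum_{s}\sqrt{b_p}\le4\ \text{ for each }p.\tag{2}$$

**Lemma C.1.** *For each flag and shift, there are linear maps $M_p:X\to\mathbb R^{b_p}$, with $M_p$ independent of $H_{p+1},\dots,H_h$, such that*
$$|M_pz|\le\beta\operatorname{dist}(z,H_{p-1})\quad(z\in X),\qquad\|z\|\le2\Big(\sum_{p=1}^h|M_pz|^2\Big)^{1/2}\quad(z\in H_h).$$

### C.2 Rebuilding the Flag

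For a flag $H$ and a finitely valued random vector $u$, define
$$a_p=\min_{\|S\|\le p\delta}\mathbb E\operatorname{dist}(u-Su,H_p),$$
where $S$ ranges over linear operators on $X$. The sequence $a_p$ is nonincreasing. The next lemma gives a rebuild whose cost is covered by the decrease of the potential $\sum_{p<h}a_p$.

**Lemma C.2.** *Suppose $u$ takes values in a subspace $U$ of dimension at most $n$. For every flag $H$, there are an index $i$ and a flag $H'$ such that $H_p'=H_p$ for $p\le i$, $U\subset H_h'$, and*
$$\sum_{p=i}^{h-1}a_p'\le\frac12\sum_{p=i}^{h-1}a_p.\tag{3}$$
*Here $a_p'$ is defined using $H'$.*

### C.3 Chasing in Changing Coordinates

Let $U_t=\operatorname{span}(K_{t-1}\cup K_t)$, which has dimension at most $n$.

**Lemma C.3.** *Suppose that, after seeing $K_t$, we select a family $\mathcal G_t$ of at most $N$ labelled linear functionals such that*
$$\sum_{\varphi\in\mathcal G_t}|\varphi(z)|\le\Lambda\|z\|\quad(z\in X),\qquad\|z\|\le4\Big(\sum_{\varphi\in\mathcal G_t}\varphi(z)^2\Big)^{1/2}\quad(z\in U_t).$$
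*Set $\mathcal G_0=\emptyset$. Then points $z_t\in K_t$ can be chosen online so that, for every feasible path $u$,*
$$\operatorname{len}(z)\le16\pi\sqrt{2N}\Big(\Lambda\operatorname{len}(u)+\sum_t\sum_{\varphi\in\mathcal G_t\setminus\mathcal G_{t-1}}|\varphi(u_{t-1})|\Big).$$

**Algorithm 1** Chasing with a Known Distribution

**Input:** the distribution, an optimal path $(u_t)$ for each sequence in its support, and a shift $s$.

**Initialize:** any flag.

**For** $t=1,\dots,T$:

1. Receive $K_t$ and form the conditional law of $u_{t-1}$ given $K_1,\dots,K_t$.
2. Apply Lemma C.2 with this law and $U_t$ to obtain an index $i$ and a new flag. At $t=1$ all $a_p$ vanish, and we take $i=0$.
3. For each $p>i$, compute $M_p$ from Lemma C.1, and let $S_p$ attain $a_{p-1}'$. Keep $M_p$ and $S_p$ for $p\le i$.
4. Let $\mathcal G_t$ consist of the coordinates of all the maps $M_p(I-S_p)$. Those with $p>i$ receive new labels.
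5. Output the point $z_t$ given by Lemma C.3.

## D Proofs of The Three Lemmas

### D.1 Proof of Lemma C.1

A *form* on a subspace $H$ is a finite sum $Y=\sum_ry_r\otimes y_r$ with $y_r\in H$. In a basis of $H$, it is a positive semidefinite matrix. For $\varphi\in X^*$, put
$$Y(\varphi)=\sum_r\varphi(y_r)^2,\qquad\|Y\|=\max_{\|\varphi\|\le1}Y(\varphi).$$
A positive definite form defines a Euclidean norm on $H$:
$$|y|_Y=(y^\top Y^{-1}y)^{1/2}=\max\{\varphi(y):Y(\varphi)\le1\}.$$
We first show that any such form can be enlarged until a good projection exists, at a cost bounded by the growth of its determinant.

**Lemma D.1.** *Let $Y$ be positive definite on $H$, and let $\kappa>0$. There are a form $P$ on $H$ and a linear projection $R$ of $X$ onto $H$ such that*
$$\kappa\|P\|\le\ln\frac{\det(Y+P)}{\det Y},\qquad|Rz|_{Y+P}^2\le\kappa\|z\|^2\quad(z\in X).$$

*Proof.* Choose $P$ to maximize $\ln\det(Y+P)-\kappa\|P\|$. A maximizer exists because the first term grows only logarithmically. Comparison with $P=0$ gives the first inequality.

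Write $Y'=Y+P$. Perturbing $P$ in the direction of any form $P'$ gives
$$\operatorname{tr}(Y'^{-1}P')\le\kappa\|P'\|=\max_{\|\varphi\|\le1}\kappa P'(\varphi).$$
Apply the minimax theorem to forms $P'$ of trace one and convex combinations of the matrices $\varphi|_H\otimes\varphi|_H$. We obtain functionals with $\|\varphi_r\|\le1$ and probabilities $\pi_r$ such that
$$|y|_{Y'}^2\le\kappa\sum_r\pi_r\varphi_r(y)^2\qquad(y\in H).$$
Let $Az=(\sqrt{\kappa\pi_r}\,\varphi_r(z))_r$, and let $Rz$ minimize $|A(z-y)|$ over $y\in H$. Then $R$ is a linear projection onto $H$, and
$$|Rz|_{Y'}\le|ARz|\le|Az|\le\sqrt\kappa\|z\|.\qquad\blacksquare$$

*Proof of Lemma C.1.* Write $p^-=p-b_p$. We use two properties of binary expansions.

- If $p^-<j\le p$, then $j^-\ge p^-$.
- The chain $p,p^-,(p^-)^-,\dots$ reaches zero in at most $\nu+1$ steps. Indeed, until then the largest power of two dividing the shifted index at least doubles at each step.

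**Construction.** Set $\kappa=3N$, $Y_0=0$ and $Q_0=0$. We maintain a positive definite form $Y_p$ on $H_p$ and a projection $Q_p$ of $X$ onto $H_p$.

At step $p$, choose unit vectors $e_p\in H_p$ and $\psi_p\in X^*$ such that $\psi_p$ vanishes on $H_{p-1}$ and $\psi_p(e_p)=1$. They exist by compactness and the Hahn–Banach theorem. Apply Lemma D.1 on $H_p$ to $Y_{p-1}+h^{-1}e_p\otimes e_p$, obtaining $P_p$ and $R_p$. Define
$$Y_p'=Y_{p-1}+h^{-1}e_p\otimes e_p+P_p,\qquad v_p=e_p-Q_{p-1}e_p,\qquad Z_p=\operatorname{span}\{v_j:p^-<j\le p\}.$$
Since $v_j\in H_j\setminus H_{j-1}$, we have $\dim Z_p=b_p$.

Equip $H_p$ with the norm $|\cdot|_{Y_p'}$. Let $\Pi_p$ be the orthogonal projection onto $Z_p$. Choose an orthonormal basis $(y_r)$ of $Z_p$, and put $D_p=\sum_ry_r\otimes y_r$. Set
$$Q_p=Q_{p-1}+\Pi_p(R_p-Q_{p-1}),\qquad Y_p=Y_p'-\tfrac12D_p.$$
Finally, let $M_pz$ be the coordinate vector of $(Q_p-Q_{p-1})z$ in the basis $(y_r)$.

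The map $R_p-Q_{p-1}$ vanishes on $H_{p-1}$ and sends $e_p$ to $v_p\in Z_p$. Hence $Q_p$ is a projection onto $H_p$, and $M_p$ vanishes on $H_{p-1}$. In coordinates where $Y_p'=I$, we have $Y_p=I-\Pi_p/2$. Thus $Y_p$ is positive definite, and
$$\det Y_p=2^{-b_p}\det Y_p',\qquad|y|_{Y_p}^2=|(I-\Pi_p)y|_{Y_p'}^2+2|\Pi_py|_{Y_p'}^2.\tag{4}$$

**The first inequality.** For $p^-<j\le p$, we have $Z_j\subset Z_p$. Therefore
$$(I-\Pi_p)Q_p=(I-\Pi_p)Q_{p^-},\qquad\Pi_pQ_p=\Pi_pR_p.$$
Suppose $\varphi$ vanishes on $Z_p$. Then $D_j(\varphi)=0$ for $p^-<j<p$, so $Y_p'(\varphi)\ge Y_{p^-}(\varphi)$. For $y\in H_{p^-}$, it follows that
$$|(I-\Pi_p)y|_{Y_p'}=\max\{\varphi(y):\varphi|_{Z_p}=0,\ Y_p'(\varphi)\le1\}\le|y|_{Y_{p^-}}.$$
Together with (4), this yields
$$|Q_pz|_{Y_p}^2\le|Q_{p^-}z|_{Y_{p^-}}^2+2\kappa\|z\|^2.$$
Iterating along the chain gives $|Q_pz|_{Y_p}^2\le2\kappa(\nu+1)\|z\|^2$. Since $Y_p'\succeq Y_{p-1}$,
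$$|M_pz|\le|R_pz|_{Y_p'}+|Q_{p-1}z|_{Y_{p-1}}\le\sqrt\kappa\big(1+\sqrt{2(\nu+1)}\big)\|z\|\le\beta\|z\|.$$
As $M_p$ vanishes on $H_{p-1}$, the first inequality follows.

**The second inequality.** Let $\alpha=\sum_p\|P_p\|$. By construction,
$$Y_h+\frac12\sum_pD_p=\frac1h\sum_pe_p\otimes e_p+\sum_pP_p.\tag{5}$$
The right side has norm at most $1+\alpha$.

Compute determinants on $H_p$ in the basis $e_1,\dots,e_p$. Adding $h^{-1}e_p\otimes e_p$ to $Y_{p-1}$ multiplies the determinant by $1/h$. Summing Lemma D.1 and using (4), we get
$$\kappa\alpha\le\ln\det Y_h+h\ln h+N\ln2.$$
The matrix $(\psi_p(e_j))$ is triangular with unit diagonal. Changing to the coordinates $\psi_p$ therefore preserves the determinant, and Hadamard's inequality gives
$$\det Y_h\le\prod_pY_h(\psi_p)\le(1+\alpha)^h\le e^{h\alpha}.$$
Hence $(3N-h)\alpha\le2N$, and so $\alpha\le1$. By (5), $\|\sum_pD_p\|\le4$. For $z\in H_h$ and $\|\varphi\|\le1$, the Cauchy–Schwarz inequality now gives
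$$\varphi(z)=\sum_p\varphi\big((Q_p-Q_{p-1})z\big)\le\Big(\sum_pD_p(\varphi)\Big)^{1/2}\Big(\sum_p|M_pz|^2\Big)^{1/2}\le2\Big(\sum_p|M_pz|^2\Big)^{1/2}.\qquad\blacksquare$$

### D.2 Proof of Lemma C.2

Define the widths
$$\sigma_j=\min_{\dim W\le j}\mathbb E\operatorname{dist}(u,W)\qquad(j\ge0),$$
where $W$ ranges over subspaces of $X$. They are nonincreasing and vanish for $j\ge n$. Put $\Gamma=4n^2/\delta$, so that $\Gamma\le h^6$.

We first show that directions much wider than $a_i$ need no new vectors. A small change of the operator $S$ accounts for them.

**Lemma D.2.** *Suppose $i<h$ and $a_i>0$. Let $J$ be the least index with $\sigma_J\le\Gamma a_i$. For every integer $l\ge0$, there are a subspace $Z$ with $\dim Z\le l$ and an operator $S'$ with $\|S'\|\le(i+1)\delta$ such that*
$$\mathbb E\operatorname{dist}(u-S'u,H_i+Z)\le2\min\{a_i,\sigma_{J+l}\}.$$

*Proof.* Let $S$ attain $a_i$. If $\sigma_{J+l}>a_i$, take $Z=\{0\}$ and $S'=S$.

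Otherwise, let $W$ attain $\sigma_{J+l}$, with $\dim W\le\min\{J+l,n\}$. Let $w$ be a nearest point of $W$ to $u$. Let $q:X\to X/H_i$ be the quotient map, and put $A=q(I-S)$. Since $\|A\|\le2$ and $\mathbb E\|Au\|=a_i$, we have
$$\mathbb E\|u-w\|\le a_i,\qquad\mathbb E\|Aw\|\le3a_i.$$

By John's theorem, $W$ and $AW$ carry Euclidean norms with $\|\cdot\|\le|\cdot|\le\sqrt n\|\cdot\|$. Let $W_0\subset W$ be spanned by the right singular vectors of $A|_W$ with singular value at most $\delta n^{-3/2}$, including the kernel. Then
$$\|Ay\|\le\frac\delta n\|y\|\quad(y\in W_0),\qquad\operatorname{dist}(y,W_0)\le\frac{n^2}\delta\|Ay\|\quad(y\in W).$$
The second inequality gives $\mathbb E\operatorname{dist}(u,W_0)\le a_i+3n^2a_i/\delta\le\Gamma a_i$. Hence $\dim W_0\ge J$, and $W_0$ has a complement $W_1$ in $W$ of dimension at most $l$.

By Auerbach's lemma and the Hahn–Banach theorem, $W_0$ has a basis of unit vectors $y_r$ with biorthogonal unit functionals $y_r^*\in X^*$. Choose $g_r\in X$ with $qg_r=Ay_r$ and $\|g_r\|\le\delta/n$. Set
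$$S'z=Sz+\sum_ry_r^*(z)g_r,\qquad Z=(I-S')W_1.$$
Then $\|S'\|\le(i+1)\delta$ and $(I-S')W_0\subset H_i$. Thus $(I-S')w\in H_i+Z$, and
$$\mathbb E\operatorname{dist}(u-S'u,H_i+Z)\le2\,\mathbb E\|u-w\|=2\sigma_{J+l}.\qquad\blacksquare$$

*Proof of Lemma C.2.* If $a_i=0$ for some $i\le h-5n$, any continuation of $H_0,\dots,H_i$ whose last subspace contains $U$ satisfies (3). So assume that all these $a_i$ are positive. Define the nondecreasing function
$$g(a)=\sum_{j:\ \sigma_j\le\Gamma a}\min\{a,\sigma_j\}.$$
At most $n$ widths are positive. Summing the contribution of each over all dyadic scales gives
$$\sum_{r\in\mathbb Z}2^{-r}g(2^r)\le n(\log_2\Gamma+3).\tag{6}$$

**A candidate at each index.** Fix $i\le h-5n$, and let $J=J(i)$ be as in Lemma D.2. Taking $l=0$ in that lemma gives a bound for the old flag:
$$a_{i+1}\le2\min\{a_i,\sigma_J\}\le2g(a_i).\tag{7}$$

Build a new flag by keeping $H_0,\dots,H_i$. For $l=1,2,4,\dots$, up to the first power of two that is at least $n$, let $H'_{i+2l-1}$ contain the subspace that Lemma D.2 supplies for $l$. This uses fewer than $4n$ positions. The remaining positions suffice to make $U\subset H_h'$.

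We have $a_i'=a_i$, and $a_p'\le2\min\{a_i,\sigma_{J+l}\}$ whenever $p\ge i+2l-1$. For the last $l$ this bound is zero. By monotonicity of the widths,
$$\sum_{p=i}^{h-1}a_p'\le a_i+\sum_{l=1,2,4,\dots}4l\min\{a_i,\sigma_{J+l}\}\le a_i+8g(a_i).$$

**Some candidate succeeds.** Suppose (3) fails for every candidate. Then
$$\sum_{p=i}^{h-1}a_p<2a_i+16g(a_i)\qquad(i\le h-5n).\tag{8}$$
Group the indices $0\le i<h-5n$ according to the integer $r$ with $a_i\in(2^{r-1},2^r]$. Each group is an interval of indices.

Consider a group of size $n_r\ge2$ with first index $i$. By (7), $a_i<2a_{i+1}\le4g(a_i)$. Then (8) gives $n_r2^{r-1}\le24g(2^r)$. By (6), all such groups together contain at most $48n(\log_2\Gamma+3)$ indices.

Assign each index $i$ that forms a group by itself to the width $\sigma=\sigma_{J(i)}$. By (7) and the definition of $J(i)$,
$$0<a_{i+1}\le2\sigma,\qquad a_i\ge\sigma/\Gamma.$$
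Among the indices assigned to a given width $\sigma$, all but the first have $a_i\in[\sigma/\Gamma,2\sigma]$. They lie in different groups, so at most $\log_2\Gamma+4$ indices are assigned to $\sigma$.

There are at most $n$ positive widths. Combining the two counts,
$$h\le5n+49n(\log_2\Gamma+4)\le5n+49n(6\nu+4)\le495n\nu.$$
This contradicts the choice of $h$. ■

### D.3 Proof of Lemma C.3

We use a variant of the functional Steiner point [15] in which the player and the comparator pay in different norms.

**Lemma D.3.** *Given nonempty compact convex sets $C_1,C_2,\ldots\subset\mathbb R^{2N}$ online, one can choose $y_t\in C_t$ so that*
$$\sum_t\|y_t-y_{t-1}\|_2\le2\pi\sqrt{2N}\sum_t\|w_t-w_{t-1}\|_1$$
*for every path $w_t\in C_t$. Both paths start at zero.*

*Proof.* Let $W_t(y)$ be the least $\ell_1$-length of a feasible path ending at $y\in C_t$. On the cube $[-1,1]^{2N}$, define
$$\Psi_t(\theta)=\min_{y\in C_t}\{W_t(y)-\langle\theta,y\rangle\},\qquad\Psi_0=0.$$
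Since $\langle\theta,y-y'\rangle\le\|y-y'\|_1$, we have $\Psi_t\ge\Psi_{t-1}$. Moreover, $\Psi_t$ is at most twice the $\ell_1$-length of $w$. Each $\Psi_t$ is concave and Lipschitz, and $-\nabla\Psi_t\in C_t$ almost everywhere.

Let $\mu(\theta)=\prod_j\cos^2(\pi\theta_j/2)$. This probability density vanishes on the boundary of the cube. Define
$$y_t=-\int\mu\,\nabla\Psi_t=\int\Psi_t\,\nabla\mu.$$
The first expression shows that $y_t\in C_t$. The second gives
$$\sum_t\|y_t-y_{t-1}\|_2\le\int\sum_t(\Psi_t-\Psi_{t-1})\,|\nabla\mu|.$$
The sum telescopes, and $\int|\nabla\mu|\le(\int|\nabla\mu|^2/\mu)^{1/2}=\pi\sqrt{2N}$. ■

*Proof of Lemma C.3.* Give each functional one of $2N$ coordinates, which it keeps until it is removed. Unused coordinates are zero. At round $t$, submit two requests to Lemma D.3: first the image of $K_{t-1}$ under $\mathcal G_{t-1}\cup\mathcal G_t$, and then the image of $K_t$ under $\mathcal G_t$. Let $z_t'\in K_{t-1}$ and $z_t\in K_t$ be preimages of the two answers.

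The family $\mathcal G_{t-1}$ occupies the same coordinates before and after the first step. Hence $\|z_t'-z_{t-1}\|$ is at most four times the Euclidean length of that step. For $t=1$, both points are zero. Likewise, $\mathcal G_t$ bounds $\|z_t-z_t'\|$ by four times the Euclidean length of the second step.

Now serve the two requests with the images of $u_{t-1}$ and $u_t$. A functional $\varphi$ introduced at round $t$ contributes $|\varphi(u_{t-1})|$ to the $\ell_1$-length. It contributes $|\varphi(u_j-u_{j-1})|$ at each round $j$ with $\varphi\in\mathcal G_j$. By the triangle inequality, its removal costs at most the sum of these contributions. The total $\ell_1$-length is therefore at most
$$2\Lambda\operatorname{len}(u)+2\sum_t\sum_{\varphi\in\mathcal G_t\setminus\mathcal G_{t-1}}|\varphi(u_{t-1})|.$$
Lemma D.3 completes the proof. ■

## E Proof of Theorem B.1 (Chasing in Every Normed Space)

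Translate the starting point to zero, and set
$$\rho_k=256\pi\beta h\sqrt{2N}=O(h^2\nu^{3/2})=O(k^2\log^{7/2}(2k)).$$

### E.1 The Bound for a Known Distribution

Fix a finitely supported distribution over request sequences of a common length. Replace $X$ by the span of all requests in the support, adding a direct summand $\mathbb R^h$ if needed. We show that, for some shift $s$, Algorithm 1 satisfies
$$\mathbb E\operatorname{len}(z)\le\rho_k\,\mathbb E\,\mathrm{OPT}.\tag{9}$$

**The hypotheses of Lemma C.3.** By (2), $|\mathcal G_t|\le N$. Since $\|S_p\|\le h\delta\le1$, Lemma C.1 and (2) give
$$\sum_{\varphi\in\mathcal G_t}|\varphi(z)|\le\sum_p2\beta\sqrt{b_p}\,\|z\|\le8\beta h\|z\|.$$
So we may take $\Lambda=8\beta h$. For $z\in U_t\subset H_h$, Lemma C.1 also gives
$$\|z\|\le2\Big(\sum_p|M_p(I-S_p)z|^2\Big)^{1/2}+2\beta h^{3/2}\delta\|z\|.$$
The last coefficient equals $12(\nu+1)/h^2\le1/2$. This proves the second hypothesis.

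**The cost of rebuilding.** Let $\Phi_t^-$ and $\Phi_t$ be the values of $\sum_{p<h}a_p$ before and after the rebuild at round $t$. Both use the conditional law of $u_{t-1}$ given $K_1,\dots,K_t$. If $i$ is the index chosen at that round, (3) gives
$$\gamma_t:=\sum_{p=i}^{h-1}a_p'\le\Phi_t^--\Phi_t.$$
We have $\Phi_1^-=0$. For $t\ge2$, bound each term of $\Phi_t^-$ using the operator that attains the corresponding term of $\Phi_{t-1}$. These operators and the old flag are determined by $K_1,\dots,K_{t-1}$. The function $z\mapsto\operatorname{dist}(z-Sz,H_p)$ is 2-Lipschitz, so the tower property yields
$$\mathbb E\Phi_t^-\le\mathbb E\Phi_{t-1}+2h\,\mathbb E\|u_{t-1}-u_{t-2}\|.$$
Summing over $t$ and using $\Phi_T\ge0$, we obtain
$$\mathbb E\sum_t\gamma_t\le2h\,\mathbb E\,\mathrm{OPT}.\tag{10}$$

**The cost of new functionals.** By Lemma C.1 and the choice of $S_p$,
$$\mathbb E\Big[\sum_{\varphi\in\mathcal G_t\setminus\mathcal G_{t-1}}|\varphi(u_{t-1})|\ \Big|\ K_1,\dots,K_t\Big]\le\beta\sum_{p=i+1}^h\sqrt{b_p}\,a_{p-1}'.$$
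The flags, the indices $i$ and the numbers $a_p'$ do not depend on $s$. By (2), the average of the right side over $s$ is at most $4\beta\gamma_t$. By (10), some fixed shift therefore has total expected cost of new functionals at most $8\beta h\,\mathbb E\,\mathrm{OPT}$. Lemma C.3 now gives (9).

### E.2 Removing the Distribution

A deterministic online algorithm assigns a point of $K_t$ to each finite sequence $(K_1,\dots,K_t)$. The set $\mathcal A$ of algorithms is thus a product of compact convex sets. It is convex, and it is compact by Tychonoff's theorem.

For a finite request sequence $\omega$, put
$$f_\omega(A)=\operatorname{len}(A\text{ on }\omega)-\rho_k\,\mathrm{OPT}(\omega).$$
This function is continuous and convex, and it depends on finitely many coordinates of $A$.

Let $\Omega$ be any finite set of request sequences. Pad them to a common length by repeating their last requests. Padding preserves $\mathrm{OPT}$ and cannot decrease an algorithm's cost. The minimax theorem and (9) therefore give
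$$\min_{A\in\mathcal A}\max_{\omega\in\Omega}f_\omega(A)=\max_{\mathbb P}\min_{A\in\mathcal A}\mathbb E_{\omega\sim\mathbb P}f_\omega(A)\le0,$$
where $\mathbb P$ ranges over distributions on $\Omega$.

So the closed sets $\{A:f_\omega(A)\le0\}$ have the finite intersection property. By compactness, one algorithm belongs to all of them. ■

## F Proofs of The Results on Composite Weights

### F.1 Proof of Theorem B.2

*Proof.* We use the epigraph reduction of [7]. Take the space of functions modulo the kernel of the seminorm. Add a real coordinate, with norm $\|(f,r)\|=\|f\|+|r|$. Start the algorithm of Theorem B.1 at $(\ell_1,0)$.

At round $t\ge2$, submit the two requests
$$\{(\lambda^\top F_t,r):\lambda\in\mathcal S_m,\ c_t(\lambda)\le2r\le\max c_t\},\qquad\{(\lambda^\top F_t,0):\lambda\in\mathcal S_m\}.$$
Both are compact and convex, with dimension at most $m$. Let $\lambda_t$ be a weight vector witnessing that the first answer belongs to its request.

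The last coordinate rises to at least $c_t(\lambda_t)/2$ and returns to zero. Hence the player's length is at least $C(\lambda)$. Conversely, every weight sequence $\lambda'$ gives a feasible path of length $C(\lambda')$. ■

### F.2 Proof of Theorem B.3

*Proof.* We use the following result [6, Section 3.6]. For each $m$, there is a finite metric space with a starting point $p_0$ in which every randomized algorithm for chasing sets of at most $m$ points has competitive ratio $\Omega(m^2)$.

Let $\mathcal D$ be the polytope of 1-Lipschitz functions $x$ on this space with $x(p_0)=0$. Set $F_1=0$. Encode each request $\{p_t^1,\dots,p_t^m\}$, allowing repetitions, by the linear objectives $f_t^i(x)=x(p_t^i)$.

A weight vector defines a probability measure on the request. By Kantorovich–Rubinstein duality, the supremum distance between two composite losses equals the transportation distance between the corresponding measures.

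Given an online weight rule, move a random point using an optimal coupling of successive measures. This is a randomized chasing algorithm with expected cost $\mathbb E V(\lambda)$. Point masses show that $V^\star$ is at most the offline chasing cost. Hence the weight rule has ratio $\Omega(m^2)$.

The sets $\{\lambda^\top F_t:\lambda\in\mathcal S_m\}$ have dimension at most $m-1$. Taking $m=k+1$ and applying Theorem B.1 proves the last assertion. ■

### F.3 Proof of Corollary B.4

*Proof.* Apply Theorem B.2 with $c_t(\lambda)=\frac\eta{4\tau}\|\nabla F_t(x_t)\lambda\|_2^2$. The rule is deterministic, so its guarantee holds for these adaptively generated penalties.

As in [1, 4], split time into blocks of length at most $\tau$. On a block $B$, gradient descent has regret at most
$$\frac{D^2}{2\eta}+\frac\eta2\sum_{t\in B}\|\nabla F_t(x_t)\lambda_t\|_2^2$$
against any fixed point [18]. Take a minimizer $y$ of the first composite loss in $B$. For $t\in B$, the gap $\ell_t(y)-\min\ell_t$ is at most twice the variation within $B$. Summing over blocks and using (1) gives
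$$R_{\rm MOD}(T)\le\frac{D^2}{2\eta}\Big\lceil\frac T\tau\Big\rceil+\frac{\eta G^2}2+2\tau C(\lambda).$$
Theorem B.2 bounds the last term. ■

### F.4 Proof of Proposition B.5

*Proof.* Let $K_1=\{\ell_1\}$, and let $K_t=\{\lambda^\top F_t:\lambda\in\mathcal S_m\}$ for $t\ge2$. Let $w_t(\ell)$ be the least variation of a sequence through these sets that ends at $\ell\in K_t$. This function is continuous and convex. Define
$$E_t(x)=\max_{\ell\in K_t}\{\ell(x)-w_t(\ell)\},\qquad\phi_t=\min_{\mathcal D}E_t.$$
Choose $x_1$ arbitrarily, and let $x_{t+1}$ minimize $E_t$.

If $\ell'$ is an optimal predecessor of $\ell$, then $\ell(x)-w_t(\ell)\le\ell'(x)-w_{t-1}(\ell')$. Hence $E_t\le E_{t-1}$. By the minimax theorem, some $\hat\ell\in K_t$ satisfies $\phi_t=\min\hat\ell-w_t(\hat\ell)$. For $t\ge2$, inequality (1) gives
$$\Delta_t(x_t)\le\hat\ell(x_t)-\min\hat\ell\le E_t(x_t)-\phi_t\le\phi_{t-1}-\phi_t.$$
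Finally, $\Delta_1(x_1)\le\bar F-\phi_1$ and $\phi_T\ge-\bar F-V^\star$. Summing proves the claim. ■
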